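# Functional independent component analysis from one observation per curve

Claude

*Autonomous unpublished manuscript*

**Summary.** We study functional independent component analysis when each curve is measured once, at a single time. Only the one-dimensional marginals of the random function are then accessible, and in general these do not determine even its covariance operator. We show that they nevertheless determine the mixing functions of an independent component model, with the source laws and the Gaussian noise unknown. For finitely many sources and analytic mixing functions, we characterise, without moment assumptions, the source laws for which this always holds. A law with finite moments of all orders qualifies if and only if it is not Gaussian. Identifiability extends to mixing functions of finite smoothness under non-degeneracy conditions, and to infinitely many sources when the marginals are sub-Gaussian. A minimum distance estimator finds the number of sources in a finite model. Away from a closed null set of times, it estimates the mixing functions at a rate that could not be improved if the sources were observed.

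*Keywords*: Cross-sectional data, Functional ICA, Identifiability, Minimax rate, Sparse functional data, Spectral synthesis

## 1. Introduction

Independent component analysis (ICA) uses non-Gaussianity to identify structure that second moments leave undetermined (Comon, 1994). Li et al. (2019) carried it over to random functions by extending fourth-order blind identification to Hilbert spaces; see also Gutch and Theis (2012), Virta et al. (2020) and Vidal et al. (2025). Their procedure reconstructs every curve, computes principal scores and then rotates them. It therefore needs at least as much data as functional principal component analysis (PCA).

For PCA the minimal design is well understood. Two measurements per curve suffice (Yao et al., 2005; Hall et al., 2006), and under analyticity even short fragments of the curves determine the covariance (Descary and Panaretos, 2019). One measurement does not suffice: a Brownian bridge has the same marginals as $\{t(1-t)\}^{1/2}$ times a standard normal variable. Yet one measurement is all that is available in repeated cross-sectional surveys, or when measuring a unit destroys it. We call such data *snapshots*.

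This paper shows that snapshots are enough for functional ICA. Consider

$$X(t)=G(t)+\sum_{j=1}^{k}a_j(t)S_j,\qquad t\in J=[0,1],\tag{1}$$

where the sources $S_j$ and the Gaussian process $G$ are independent. The mixing functions, or *loadings*, $a_j$ are unknown, as are $k$ and all the laws. We prove three things.

(i) The marginals determine the loading of a source in every finite analytic model if and only if the law of that source lies outside an explicit exceptional class (Theorem 4.1). This class takes the place that the Gaussian laws have in classical ICA.

(ii) With sub-Gaussian marginals, infinitely many loadings are determined. If there is no noise and the sources are bounded, so is the entire law of $X$ (Theorem 4.3).

(iii) Finitely many loadings of Hölder smoothness $s$ can be estimated at the rate $(\log n/n)^{s/(2s+1)}$, uniformly on compact sets that avoid a closed null set. This is the minimax rate of the regression problem in which the sources are observed (Theorem 5.1).

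The difficulty is that no two linear forms in the sources are ever observed together. The Darmois–Skitovich theorem does not apply, and there is no scatter operator to diagonalise. We use instead the fact that the log characteristic function of $X(t)$ is a sum of *dilates* of $k$ fixed functions, plus a quadratic. The main technical result, Theorem 3.1, says that dilates of non-exceptional functions can cancel only when a ratio of dilation factors falls in a countable set.

The closest earlier results assume that part of (1) is known, or that more is observed. With known loadings, recovering the source laws is random coefficient regression (Beran and Hall, 1992) or ensemble observability (Zeng et al., 2016). With known source laws, recovering the loadings is unlinked regression (Balabdaoui et al., 2025). Sturma et al. (2023) identify a joint law from unpaired multivariate marginals, but each marginal must contain at least as many coordinates as it has sources, so that ordinary ICA can be applied to it. Basu and Bresler (2000) treat unknown projection directions in the plane, and Guan et al. (2024) identify linear diffusions from snapshots.

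Several ingredients of our proofs are classical. Laws of the exceptional form arose in the work of Linnik (1953) on identically distributed linear forms; see Kagan et al. (1973, Chapter 2). For analytic functions, equations such as (3) below are abelian relations of a web with an infinitesimal symmetry (Marín et al., 2006). The Wronskian-type argument in Lemma 3.4 follows an idea used for powers of polynomials by Reznick (2001). Reading factors off the zeros of a Laplace transform is standard in the arithmetic of probability laws (Linnik and Ostrovskii, 1977).

Section 2 defines the model and the exceptional class. Section 3 states the separation theorem, which is applied to identifiability in Section 4 and to estimation in Section 5. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Snapshot independent component model

Throughout, constants count as Gaussian variables.

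**Definition 2.1** *A* model of order $k<\infty$ *is a random function of the form (1), where $S_1,\dots,S_k,G$ are independent and $G$ is a Gaussian process with arbitrary mean $\mu(t)$ and variance $\sigma^2(t)\ge0$. For $k=\infty$ we also require the sources to be centred with unit variance, and $\sum_ja_j(t)^2<\infty$ for all $t$. A model is* analytic *if its loadings are real-analytic on $J$, not identically zero and pairwise non-proportional. Two models are* snapshot equivalent *if, for each $t\in J$, their values at $t$ have the same law.*

Proportional loadings can be merged, and Gaussian measurement error can be included in $G$. When its demixing operator is invertible, the model of Li et al. (2019) has the form (1), with the Gaussian components collected in $G$. We do not require the loadings to be linearly independent or to span a leading principal subspace.

Let $\mathscr G$ be the space of germs at $0$ of continuous complex functions defined on punctured neighbourhoods of $0$ in $\mathbb R$. For $c\ne0$, put $D_cf(u)=f(cu)$. Let $\mathscr L\subset\mathscr G$ consist of the germs that are, on each side of $0$, finite linear combinations of

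$$|u|^{\lambda}(\log|u|)^r,\qquad\lambda\in\mathbb C,\quad r=0,1,2,\dots$$

This space is invariant under every $D_c$. We write $f\equiv g$ when $f-g\in\mathscr L$. The *cumulant function* of a random variable is the continuous logarithm of its characteristic function near $0$, vanishing at $0$.

**Definition 2.2** *A random variable, or its law, is* exceptional *if its cumulant function belongs to $\mathscr L$.*

**Proposition 2.3** *(a) Finite convolutions of stable laws are exceptional. (b) A germ in $\mathscr L$ that is $C^\infty$ in a full neighbourhood of $0$ is a polynomial. Consequently, a law with finite moments of all orders is exceptional if and only if it is Gaussian.*

We write $\psi_j$ for the cumulant function of $S_j$. A second model will have loadings $b_l$, sources $U_l$ and cumulant functions $\chi_l$. For finite $k$, the cumulant function of $X(t)$ is

$$\Psi_t(u)=\mathrm i\mu(t)u-\tfrac12\sigma^2(t)u^2+\sum_{j=1}^k\psi_j(a_j(t)u).\tag{2}$$

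Hence two snapshot equivalent models of finite order satisfy

$$\sum_jD_{a_j(t)}\psi_j\equiv\sum_lD_{b_l(t)}\chi_l\qquad\text{for all }t\in J,\tag{3}$$

where terms whose loading vanishes at $t$ are omitted.

## 3. Separation of dilates

**Theorem 3.1** *Let $V\subset\mathscr G$ be a finite-dimensional subspace and let $N\ge1$. There is a countable set $\mathcal C\subset\mathbb R\setminus\{0\}$ with the following property. If $F_1,\dots,F_N\in V$ and non-zero reals $x_1,\dots,x_N$ satisfy*

$$\sum_{j=1}^ND_{x_j}F_j\equiv0,$$

*then $F_i\equiv0$ for every $i$ such that $x_i/x_j\notin\mathcal C$ for all $j\ne i$.*

The $F_j$ need not be differentiable, and they may vary with the $x_j$ in any manner. The first feature removes moment conditions. The second lets the same theorem control the linearised problem, which gives the rate of estimation.

Three lemmas make up the proof. A *dilation operator* is a finite sum $\Delta=\sum_r\alpha_rD_{c_r}$ with $\alpha_r\in\mathbb C$ and $c_r>0$. Its *symbol* is the entire function $\hat\Delta(\lambda)=\sum_r\alpha_rc_r^\lambda$. These operators commute, so matrices of them have determinants. Two of them are *coprime* if their symbols are not identically zero and have finitely many common zeros.

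**Lemma 3.2** *If $\Delta',\Delta''$ are coprime and $F\in\mathscr G$ satisfies $\Delta'F\equiv\Delta''F\equiv0$, then $F\equiv0$.*

Call a subset of a connected real-analytic manifold $M$ *thick* if it is not covered by the zero sets of countably many analytic functions on $M$, none identically zero. Analytic functions may take complex values here.

**Lemma 3.3** *Any subset $Z$ of a connected open set $O\subset\mathbb R^p$ is covered by countably many connected analytic submanifolds $M\subset O$ such that $Z\cap M$ is thick in $M$.*

**Lemma 3.4** *Let $Z$ be thick in $M$, and let $x_1,\dots,x_N$ be positive analytic functions on $M$, no two with a constant ratio. For each $j$, let $\eta_{j1},\dots,\eta_{jd_j}$ be linearly independent analytic functions on $M$, and suppose $d=\sum_jd_j\ge1$. For $z=(z_1,\dots,z_d)\in Z^d$, let $\Delta_z$ be the determinant of the $d\times d$ matrix with $i$th row*

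$$\big(\eta_{j\beta}(z_i)D_{x_j(z_i)}\big)_{j,\beta}.$$

*Then $\Delta_{z'}$ and $\Delta_{z''}$ are coprime for some $z',z''\in Z^d$.*

## 4. Identifiability from snapshots

### 4.1. The exact obstruction

**Theorem 4.1** *For a law $\nu$ on $\mathbb R$, the following are equivalent.*

*(a) $\nu$ is not exceptional.*

*(b) Whenever two analytic models of finite order are snapshot equivalent and $S_1\sim\nu$, some loading of the second model is proportional to $a_1$.*

*If these hold and $b_l=ca_1$, then $D_c\chi_l\equiv\psi_1$. If $\nu$ is exceptional, (b) fails even for models with $G=0$ and linearly independent loadings.*

Nothing is assumed about the other sources, and the two orders may differ. By Proposition 2.3, the loading of a source with all moments is identified as soon as that source is non-Gaussian. In particular, the sources may be identically distributed or have zero excess kurtosis.

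Once the loadings are known, the remaining problem is linear. For $r\ge3$, the $r$th cumulant of $X(t)$, if it exists, is $\sum_j\kappa_r(S_j)a_j(t)^r$. It determines each $\kappa_r(S_j)$ when $a_1^r,\dots,a_k^r$ are linearly independent.

### 4.2. Loadings of finite smoothness

Fix an integer $m\ge0$. For a model of finite order with loadings in $C^m(J)$, consider the following conditions.

(C1) No source is exceptional.

(C2) The sets $\{a_j=0\}$ and $\{a_i=ca_j\}$, for $i\ne j$ and $c\in\mathbb R$, have Lebesgue measure zero.

(C3) For each $i$, let $\Sigma_i=\{(j,c):\psi_j\equiv D_c\psi_i\}$. For distinct $(j,c),(j',c')\in\Sigma_i$, the functions $ca_j$ and $c'a_{j'}$ do not agree, together with their first $m$ derivatives, at any point of $J$.

The proof below shows that, under (C1), each $j$ occurs in $\Sigma_i$ with at most one value of $|c|$. If $\Sigma_i$ involves only $j=i$, then (C3) asks at most that $a_i$ have no zero of order greater than $m$. Some such condition is unavoidable. When the loadings of two identically distributed sources agree to order $m$ at a point, they can be exchanged to the right of that point without changing any marginal.

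**Theorem 4.2** *Let a model of order $k$ with $C^m$ loadings satisfy (C1)–(C3). Let a second model have order at most $k$ and $C^m$ loadings, and suppose that (3) holds. Then its order is $k$ and, after relabelling, $b_j=c_ja_j$ with $c_j\ne0$ for all $j$.*

### 4.3. Infinitely many sources

A variable $Y$ is *sub-Gaussian* if $E\exp(cY^2)<\infty$ for some $c>0$. It has a *Gaussian factor* if its law is the convolution of some law with a non-degenerate Gaussian law.

**Theorem 4.3** *Consider two snapshot equivalent analytic models, of finite or infinite order, whose sources are non-Gaussian, centred and of unit variance. Suppose that each $X(t)$ is sub-Gaussian. Then the orders are equal and, after relabelling,*

$$b_j=c_ja_j,\qquad Ee^{zc_jU_j}=e^{(c_j^2-1)z^2/2}\,Ee^{zS_j}\quad(z\in\mathbb C)\tag{4}$$

*for all $j$. If, in the first model, $\sigma^2=0$ and no source has a Gaussian factor, then the two random functions have the same finite-dimensional distributions.*

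Bounded sources have no Gaussian factor. For example, take

$$X(t)=\sum_{j\ge1}\frac{\sqrt2\sin(j\pi t)}{j\pi}S_j,$$

with $S_j$ uniform on $[-\sqrt3,\sqrt3]$. This process has the covariance of the Brownian bridge. Unlike the bridge, it is determined in law by its marginals among the models of Theorem 4.3.

## 5. Estimation

We observe $Y_i=X_i(i/n)$, $i=1,\dots,n$, where the $X_i$ are independent copies of a model of finite order. Fix $s>0$ and $L<\infty$. Let $m$ be the largest integer strictly below $s$, and let $\|\cdot\|_s$ be the Hölder norm of order $s$.

Let $\Theta_k$ be the set of $\theta=(\mu,\sigma^2,a_1,\dots,a_k,\nu_1,\dots,\nu_k)$ such that $\mu$, $\sigma^2$ and the $a_j$ have Hölder norm at most $L$, and the source laws $\nu_j$ are centred with

$$\int|x|^{\max(2,m+1)}\,d\nu_j(x)\le L.$$

Thus only second moments are needed when $s\le2$. The set $\Theta_k$ is compact under uniform convergence of the functions and weak convergence of the laws. Write $\varphi^\theta_t$ for the characteristic function of $X(t)$, and put

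$$h=(\log n/n)^{1/(2s+1)},\qquad\varepsilon_n=h^s.$$

Let $w_i(t)$ be the local polynomial weights of degree $m$ and bandwidth $h$ for the uniform kernel. Define

$$\hat\varphi_t(u)=\sum_{i=1}^nw_i(t)e^{\mathrm iuY_i},\qquad Q_n(\theta)=\max_{t,u}|\hat\varphi_t(u)-\varphi_t^\theta(u)|,$$

where $t\in\{1/n,\dots,1\}$ and $u\in\{0,\pm1/n,\dots,\pm1\}$. Let $\hat k$ be the least $k\le n$ with $\min_{\Theta_k}Q_n\le\varepsilon_n^{1/2}$, or $n$ if there is none. Let $\hat\theta$ minimise $Q_n$ over $\Theta_{\hat k}$, and let $\hat a$ be its loadings.

Loadings are defined only up to order and scale, so for $K\subset J$ we use the loss

$$\rho_K(b,a)=\min_\pi\max_{j\le k}\inf_{c\in\mathbb R}\sup_{t\in K}|cb_{\pi(j)}(t)-a_j(t)|,$$

where $\pi$ ranges over permutations. The loss is infinite if the orders differ.

Put $g_j(u)=u\psi_j'(u)$. Call $t$ *regular* if no $a_j(t)$ vanishes and the germs $D_{a_j(t)}g_j$ are linearly independent over $\mathbb R$ modulo $\mathscr L$. If $g_j\equiv0$, integration gives $\psi_j\equiv0$. Hence, by Theorem 3.1, almost every point is regular under (C1) and (C2).

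**Theorem 5.1** *Let $\theta_0\in\Theta_k$, $k\ge1$, satisfy (C1)–(C3). There is a relatively open set $J_0\subset J$, containing all regular points of $\theta_0$ and hence of full measure, such that the following hold for every compact $K\subset J_0$.*

*(a) There are a neighbourhood $\mathcal N$ of $\theta_0$ in $\Theta_k$ and a constant $C$ such that*

$$\inf_{\theta\in\mathcal N}P_\theta\{\hat k=k,\ \rho_K(\hat a,a)\le C\varepsilon_n\}\to1.$$

*Moreover, $\rho_J(\hat a,a)\to0$ in probability under $\theta_0$.*

*(b) Suppose that $K$ is a non-degenerate interval and that, at $\theta_0$, $\sigma^2>0$ on $K$ and $\|a_1\|_s<L$. There is $c>0$ such that, for every neighbourhood $\mathcal N$ of $\theta_0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde a}\ \sup_{\theta\in\mathcal N}P_\theta\{\rho_K(\tilde a,a)\ge c\varepsilon_n\}\ge\tfrac12,$$

*even if the estimators $\tilde a$ are given $k$ and the values of all the sources of all the curves.*

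As an example, let $S_1$ be centred exponential and $S_2$ centred uniform, with positive loadings whose ratio is strictly monotone. The germs $\psi_2,g_2$ are even. By Proposition 2.3(b), neither they nor the odd parts of $\psi_1,g_1$ lie in $\mathscr L$. It follows that (C1)–(C3) hold and every point is regular, so one may take $K=J$.

The upper bound rests on two lemmas. The first eliminates the source laws. For a real array $x=(x_{ij})$, $0\le i\le k$, $1\le j\le k$, and functions $F_0,\dots,F_k$, define

$$\mathcal D(x;F)(u)=\sum_\pi\operatorname{sgn}(\pi)\,F_{\pi(0)}\Big(u\prod_{j=1}^kx_{\pi(j),j}\Big),$$

where $\pi$ ranges over permutations of $\{0,\dots,k\}$. This is the formal determinant with rows $(F_i,D_{x_{i1}},\dots,D_{x_{ik}})$. For $k=1$ it is a dilation analogue of the cross-relation used in blind channel identification (Xu et al., 1995).

**Lemma 5.2** *If $F_i(u)=p_i(u)+\sum_j\chi_j(x_{ij}u)$, with arbitrary functions $\chi_j$ and polynomials $p_i$ of degree at most two, then $\mathcal D(x;F)$ is a polynomial of degree at most two.*

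The second lemma shows that recovering the loadings is locally well posed. Put

$$d(\theta,\tilde\theta)=\sup_{t\in J,\,|u|\le1}|\varphi_t^\theta(u)-\varphi_t^{\tilde\theta}(u)|,$$

which is a continuous function of $(\theta,\tilde\theta)$.

**Lemma 5.3** *Let $\theta_0\in\Theta_k$ satisfy (C1)–(C3). There is a relatively open set $J_0$, containing all its regular points, with the following property. For each compact $K\subset J_0$ there are a neighbourhood $\mathcal N$ of $\theta_0$ and $\delta_0,C>0$ such that*

$$\rho_K(\tilde a,a)\le C\,d(\theta,\tilde\theta)\qquad\text{whenever }\theta\in\mathcal N,\ \tilde\theta\in\Theta_k,\ d(\theta,\tilde\theta)\le\delta_0.$$

*Moreover, $\rho_J(\tilde a,a)\to0$ as $\theta\to\theta_0$ and $d(\theta,\tilde\theta)\to0$.*

The covariance can now be estimated from the independent components, reversing the usual order.

**Corollary 5.4** *In the setting of Theorem 5.1, suppose that at $\theta_0$ the process $G-\mu$ is measurement error of constant variance and the sources have finite fourth moments. Let $r_0,\dots,r_k\in K$ be points at which the vectors $(1,a_1^2,\dots,a_k^2)$ are linearly independent. Put $\hat V(t)=\sum_iw_i(t)Y_i^2-\{\sum_iw_i(t)Y_i\}^2$, and solve*

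$$\hat v_0+\sum_{j=1}^k\hat v_j\hat a_j(r_i)^2=\hat V(r_i),\qquad i=0,\dots,k.$$

*Then, under $\theta_0$,*

$$\sup_{t,t'\in K}\Big|\sum_{j=1}^k\hat v_j\hat a_j(t)\hat a_j(t')-\sum_{j=1}^k\operatorname{var}(S_j)a_j(t)a_j(t')\Big|=O_P(\varepsilon_n).$$

## 6. Concluding remarks

Under an independent component model, repeated measurements are not needed to learn how a population of curves varies over time. The model is essential to this conclusion. Snapshots can refute it, but they cannot confirm it: a source redrawn at every time has the same marginals as one that persists along the curve.

We have not determined the rate near non-regular points, which include the zeros of the loadings, nor any rate for infinitely many sources. The constants in Theorem 5.1 are not explicit and may grow quickly with $k$. Finally, the criterion $Q_n$ is not convex, and we make no claim about the cost of minimising it.

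## A. Appendix

Besides textbook complex analysis, we use the following published results.

* *Marcinkiewicz's theorem* (see Kagan et al., 1973). A law whose cumulant function is a polynomial near $0$ is Gaussian.
* *Schwartz's theorem* (Schwartz, 1947). A translation-invariant subspace of $C(\mathbb R)$ that is closed under locally uniform convergence is the closed span of the functions $v^re^{\lambda v}$ that it contains.
* *Local polynomial weights* (Tsybakov, 2009, Section 1.6). For large $n$ and all $t\in J$, the weights $w_i(t)$ reproduce polynomials of degree at most $m$ and vanish when $|i/n-t|>h$. They satisfy $\max_i|w_i(t)|\le C/(nh)$ and $\sum_i|w_i(t)|\le C$.
* *Fano's inequality.* If $P_1,\dots,P_R$ have Kullback–Leibler divergence at most $\kappa$ from a common law, any randomised rule identifies the index with average probability at most $(\kappa+\log2)/\log R$.

**Proof of Proposition 2.3:** (a) On each side of $0$, the cumulant function of a stable law of index $\alpha$ is a linear combination of $|u|$, $|u|^\alpha$ and $|u|\log|u|$.

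(b) Work on one side of $0$. A non-zero combination of the functions $|u|^\lambda(\log|u|)^r$ with $\operatorname{Re}\lambda\le N$ cannot be $o(|u|^N)$. Indeed, its dominant terms have the form $|u|^\rho(\log|u|)^rT(\log|u|)$, where $\rho\le N$ and $T$ is a non-zero trigonometric sum, which does not tend to $0$.

If $f\in\mathscr L$ is smooth, take an integer $N$ above the real parts of all its exponents. Applying the observation to $f$ minus its Taylor polynomial of degree $N$ shows that $f$ equals that polynomial. The last assertion follows from Marcinkiewicz's theorem and (a). □

**Proof of Lemma 3.2:** Treat the two sides of $0$ separately, and substitute $|u|=e^v$. Germs are now taken at $-\infty$, dilations become translations, and $\mathscr L$ becomes the space of exponential polynomials.

For a polynomial $p$,

$$\Delta'(pe^{\lambda v})=e^{\lambda v}\sum_{r\ge0}\frac{(\hat\Delta')^{(r)}(\lambda)}{r!}\,p^{(r)}.$$

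Since $\hat\Delta'$ is not identically zero, $\Delta'$ maps the exponential polynomials onto themselves. After subtracting one of them from $F$, we may assume that $\Delta'F=0$ near $-\infty$.

If $\Delta'$ has a single term, we are done. Otherwise, solving for the largest shift puts the equation $\Delta'f=0$ in the form

$$f(v)=\sum_r\beta_rf(v-\tau_r),\qquad\tau_r>0.$$

This recursion extends $F$ from a left half-line to a continuous solution on $\mathbb R$. It also shows that a solution vanishing near $-\infty$ vanishes everywhere.

Near $-\infty$ we have $\Delta''F=\ell$, an exponential polynomial. There $\Delta'\ell=\Delta''\Delta'F=0$, so $\Delta'\ell=0$ on $\mathbb R$. Thus $\Delta''F-\ell$ solves the recursion and vanishes near $-\infty$, whence $\Delta''F=\ell$ on $\mathbb R$.

Choose a non-zero polynomial $P$ with $P(d/dv)\ell=0$. Then $F$ belongs to

$$W=\{f\in C(\mathbb R):\Delta'f=0,\ P(d/dv)\Delta''f=0\},$$

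where derivatives are distributional. This space is closed and translation invariant. If $v^re^{\lambda v}\in W$, then $\lambda$ is one of the finitely many common zeros of $\hat\Delta'$ and $P\hat\Delta''$, and $r$ is less than its multiplicity in $\hat\Delta'$. By Schwartz's theorem, $W$ is spanned by finitely many such functions. □

**Proof of Lemma 3.3:** We prove the statement for subsets of any connected analytic submanifold $M$ of $O$, by induction on its dimension. It is trivial for a point. If $Z\cap M$ is thick, then $M$ itself is a cover. Otherwise $Z\cap M$ is covered by the zero sets of countably many non-zero analytic functions.

Let $f$ be one of these, and work in one of countably many charts. Every zero of $f$ has finite order, so it lies in $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$ for some multi-index $\alpha$. Each such set is an analytic hypersurface with countably many components. Apply the induction hypothesis to these components. □

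**Proof of Lemma 3.4:** If $M$ is a point, then $N=d=1$ and the claim is clear. Otherwise, consider the $d$ functions $f_{j\beta}^\lambda=\eta_{j\beta}x_j^\lambda$.

We first show that they are linearly independent for all $\lambda$ outside a finite set $E$. Take a closed coordinate ball in $M$. For $j\ne l$, the function $\log(x_j/x_l)$ has non-zero gradient almost everywhere on it, so it maps Lebesgue measure to an absolutely continuous measure. By the Riemann–Lebesgue lemma, the off-diagonal blocks of the Gram matrix of the $f_{j\beta}^{\mathrm i\omega}$ on the ball tend to zero as $\omega\to\infty$. The diagonal blocks are positive definite and do not depend on $\omega$. Hence the functions are independent for some $\lambda_0$.

By analyticity, some $d\times d$ minor of their Taylor coefficients at a point $z_0$ is non-zero at $\lambda_0$. After column $(j,\beta)$ is divided by $x_j(z_0)^\lambda$, this minor is a polynomial in $\lambda$. Let $E$ be its zero set.

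Next, given a countable set $\Omega\subset\mathbb C\setminus E$, we find $z\in Z^d$ with $\hat\Delta_z(\lambda)\ne0$ for all $\lambda\in\Omega$. The symbol is $\hat\Delta_z(\lambda)=\det(f^\lambda_{j\beta}(z_i))$. Suppose that $z_1,\dots,z_{i-1}$ make the leading minor of size $i-1$ non-zero throughout $\Omega$. For each $\lambda\in\Omega$, the leading minor of size $i$ is then, as a function of $z_i$, a non-trivial combination of independent analytic functions. Thickness provides $z_i\in Z$ at which none of these countably many functions vanishes.

Take $\Omega=\{\lambda_0\}$ to obtain $z'$. Then add to $\Omega$ all zeros of $\hat\Delta_{z'}$ outside $E$ to obtain $z''$. Every common zero of the two symbols lies in $E$. □

**Proof of Theorem 3.1:** By symmetry it suffices to treat $i=1$. Enlarging $V$ to $V+D_{-1}V$ and taking $\mathcal C$ symmetric, we may assume that all $x_j$ are positive. Let

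$$Z=\Big\{(x,F)\in(0,\infty)^N\times V^N:\sum_jD_{x_j}F_j\equiv0\Big\},$$

and cover $Z$ by manifolds as in Lemma 3.3. Whenever some $x_1/x_j$ with $j\ge2$ is constant on one of them, put that constant and its negative in $\mathcal C$. This set is countable. It remains to show that $F_1\equiv0$ on each manifold $M$ on which no such ratio is constant.

Group the indices $j\ge2$ according to whether their ratios are constant on $M$. The terms of the group containing $j$ add up to $D_{x_j}\sum_lD_{x_l/x_j}F_l$. The inner sum is an analytic function on $M$ with values in a fixed finite-dimensional subspace of $\mathscr G$. After this merging, which does not affect $F_1$, no ratio is constant.

For each $j$, choose a basis $\eta_{j1},\dots,\eta_{jd_j}$ of the span of the coordinate functions of $F_j$ on $M$. Then $F_j(z)=\sum_\beta\eta_{j\beta}(z)H_{j\beta}$ for fixed germs $H_{j\beta}$. If $d_1=0$, we are done. Otherwise,

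$$\sum_{j,\beta}\eta_{j\beta}(z)D_{x_j(z)}H_{j\beta}\equiv0\qquad(z\in Z\cap M).$$

Take $z',z''$ from Lemma 3.4. Multiplying each of the two resulting square systems by its adjugate gives $\Delta_{z'}H_{j\beta}\equiv\Delta_{z''}H_{j\beta}\equiv0$. By Lemma 3.2, every $H_{j\beta}\equiv0$, and so $F_1\equiv0$. □

**Proof of Theorem 4.1:** Assume (a). Whenever $b_l=ca_j$, merge the corresponding terms of (3) into $D_{a_j(t)}(\psi_j-D_c\chi_l)$. This gives a relation among dilates of fixed germs, whose dilation factors are pairwise non-proportional analytic functions of $t$. For all but countably many $t$, none of these factors vanishes and none of their ratios lies in the set $\mathcal C$ of Theorem 3.1. Hence every germ in the relation lies in $\mathscr L$. As $\psi_1\not\equiv0$, the first term must have been merged. So $b_l=ca_1$ for some $l$, and $\psi_1\equiv D_c\chi_l$.

Now let $\nu$ be exceptional. Choose $\epsilon>0$ such that its cumulant function $\psi$ is given by its two finite formulas on $0<|u|\le\epsilon$. Then $c\mapsto\psi(c\,\cdot)|_{[-\epsilon,\epsilon]}$, for $0<c<1$, is an analytic curve in a real vector space of some finite dimension $d$. Put $p=d+1$ and

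$$\Gamma(x)=\sum_{j=1}^p\psi(x_j\,\cdot)\big|_{[-\epsilon,\epsilon]},\qquad x\in(0,1)^p.$$

Near a point $x^0$ where $\Gamma$ has maximal rank, the constant rank theorem gives a non-vanishing analytic vector field whose flow $\Phi_\tau$ preserves $\Gamma$. As $\Gamma$ is symmetric, we may assume that the first coordinate of this field does not vanish near $x^0$.

For small $\delta>0$, and then small $\delta'>0$, put

$$a_j(t)=x_j^0+\delta t^j,\qquad b(t)=\Phi_{\delta't}(a(t)).$$

Both $(1,a_1,\dots,a_p)$ and $(1,b_1,\dots,b_p)$ are linearly independent families. For $l\ge2$, $b_l$ is close to $a_l$ and so is not proportional to $a_1$. Nor is $b_1$, because $b_1(0)=a_1(0)\ne0$ and $b_1(1)\ne a_1(1)$.

In both models, let the first $p$ sources have law $\nu$. Add a further source with loading $1$ and with Pólya's characteristic function $(1-|u|/\epsilon)_+$. The two marginal characteristic functions vanish for $|u|\ge\epsilon$. They agree for $|u|<\epsilon$, since $\Gamma(a(t))=\Gamma(b(t))$. Thus (b) fails. □

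**Proof of Theorem 4.2:** *Step 1: pointwise matching.* Let $\mathcal C$ be a countable multiplicative group that serves in Theorem 3.1 for the span of all the $\psi_j$ and $\chi_l$, and for all $N\le2k$. Let $\mathcal C'\supset\mathcal C$ be a countable set that serves, with $N=k$, for each of the countably many spaces

$$\operatorname{span}\{\psi_j-D_{c_j}\chi_{l_j}:j\le k\},\qquad c_j\in\mathcal C.$$

By (C2), the set $J_1$ of points where no $a_j$ vanishes and no ratio $a_i/a_j$, $i\ne j$, lies in $\mathcal C'$ has full measure.

Fix $t\in J_1$. By (3), (C1) and Theorem 3.1, each $j$ has a partner $l=\pi_t(j)$ with $b_l(t)=c_j(t)a_j(t)$ and $c_j(t)\in\mathcal C$. Since $\mathcal C$ is a group, different $j$ have different partners. So the second model has order $k$, and $\pi_t$ is a permutation. Merging partners in (3) and applying Theorem 3.1 again gives

$$b_{\pi_t(j)}(t)=c_j(t)a_j(t),\qquad\psi_j\equiv D_{c_j(t)}\chi_{\pi_t(j)}.\tag{5}$$

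Using (5) at one point, relabel and rescale the second model so that $\chi_i\equiv\psi_i$ for all $i$. Then (5) still holds on $J_1$, with new permutations and non-zero constants, and $(j,c_j(t))\in\Sigma_{\pi_t(j)}$.

*Step 2: each $\Sigma_i$ is finite.* It suffices to show that $D_c\psi_i\equiv\psi_i$ forces $|c|=1$. If not, replace $c$ by $c^2$ or $c^{-2}$ so that $0<c<1$, and put $\ell=D_c\psi_i-\psi_i\in\mathscr L$. On a fixed punctured neighbourhood of $0$, the functions

$$\psi_i(c^nu)-\psi_i(u)=\sum_{r<n}\ell(c^ru)$$

lie in the finite-dimensional space spanned by the dilates of $\ell$. They converge pointwise to $-\psi_i$. Hence $\psi_i\in\mathscr L$, contrary to (C1).

*Step 3: patching.* Fix $i$. Every $t\in J$ is a limit of distinct points of $J_1$ at which $b_i=ca_j$ for one and the same $(j,c)\in\Sigma_i$. By Rolle's theorem, $b_i-ca_j$ vanishes at $t$ together with its first $m$ derivatives. The sets on which this happens, indexed by $\Sigma_i$, are closed and cover $J$. They are disjoint by (C3). As $J$ is connected, $b_i=c_i'a_{j(i)}$ throughout $J$ for some $(j(i),c_i')\in\Sigma_i$.

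Finally, (5), (C2) and Step 2 give $j(\pi_t(j))=j$ for almost every $t$. So $i\mapsto j(i)$ is a permutation. □

**Proof of Theorem 4.3:** Fix $t$. For any set $I$ of indices, Jensen's inequality gives

$$E\exp\Big\{x\sum_{j\in I}a_j(t)S_j\Big\}\le Ee^{x\{X(t)-\mu(t)\}}\le e^{C_t(1+x^2)},\qquad x\in\mathbb R.$$

The Laplace transforms of these partial sums are therefore entire, of order at most two, and locally uniformly bounded. For $I=\{j>n\}$ they tend to $1$ on the imaginary axis, and hence locally uniformly by Vitali's theorem.

Write $M_j(z)=Ee^{zS_j}$. It follows that the zeros of $Ee^{zX(t)}$, counted with multiplicity, are the points $\zeta/a_j(t)$ with $M_j(\zeta)=0$ and $a_j(t)\ne0$. Each $M_j$ has a zero, since otherwise Hadamard's factorisation theorem would make $S_j$ Gaussian. The same statements hold for the second model.

Let $\mathcal F$ be the countable family of analytic functions $a_j/\zeta$, where $M_j(\zeta)=0$, each carrying the multiplicity of $\zeta$. By non-proportionality, different pairs $(j,\zeta)$ give different functions. Define $\mathcal F'$ likewise for the second model.

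For all but countably many $t$, distinct members of $\mathcal F\cup\mathcal F'$ take distinct non-zero values at $t$. At such a point, both families list the reciprocals of the zeros of $Ee^{zX(t)}$. Therefore $\mathcal F=\mathcal F'$, with multiplicities.

Each loading of either model is thus proportional to exactly one loading of the other, and we relabel so that $b_j=c_ja_j$. The equality of the families now says that $Ee^{zc_jU_j}$ and $M_j(z)$ have the same zeros. By Hadamard's theorem, their ratio is the exponential of a polynomial of degree at most two. Comparing the first two moments gives (4).

If $S_j$ has no Gaussian factor, (4) forces $c_j^2\ge1$. Let $\tilde\sigma^2$ be the Gaussian variance in the second model. When $\sigma^2=0$, equality of the marginal variances reads

$$\tilde\sigma^2(t)+\sum_j(c_j^2-1)a_j(t)^2=0.$$

Hence $\tilde\sigma^2=0$, $c_j^2=1$, and $c_jU_j$ has the law of $S_j$. The mean functions also agree, which completes the proof. □

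**Proof of Lemma 5.2:** The $p_i$ contribute a polynomial of degree at most two. The term of $\mathcal D(x;F)$ indexed by $\pi$ and $j$ is

$$\operatorname{sgn}(\pi)\,\chi_j\Big(u\,x_{\pi(0),j}\,x_{\pi(j),j}\prod_{l\ne j}x_{\pi(l),l}\Big).$$

Exchanging $\pi(0)$ and $\pi(j)$ changes only its sign, so these terms cancel in pairs. □

**Proof of Lemma 5.3:** In Steps 1 and 4, the symbols $a_j,\psi_j,g_j$ refer to $\theta_0$. Elsewhere they refer to $\theta$. Let $\mathcal R$ be the set of regular points of $\theta_0$.

*Step 1: anchor points.* Changing the signs of some sources, we may assume that all $a_j$ are positive on an interval $I$. Apply Lemma 3.3 to $\{a(t):t\in I\cap\mathcal R\}\subset(0,\infty)^k$. By (C2), at least one covering manifold has no constant ratio $x_i/x_j$ with $i\ne j$. Lemma 3.4, with $d_j=1$ and $\eta_{j1}=1$, gives $k$-tuples $\tau'=(t_i')$ and $\tau''=(t_i'')$ of points of $I\cap\mathcal R$ such that

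$$\Delta'=\det(D_{a_j(t_i')}),\qquad\Delta''=\det(D_{a_j(t_i'')})$$

are coprime. Let $A_0$ be the set of these points, and fix $t_*\in A_0$.

*Step 2: localisation.* Let $0<\eta\le1$. If $\mathcal N$ and $\delta_0$ are small enough, the loadings of $\tilde\theta$ can be relabelled and rescaled into functions $b_j$ such that $e=b-a$ satisfies

$$e(t_*)=0,\qquad\sup_J|e|\le\eta.\tag{6}$$

Otherwise, compactness gives counterexamples $\theta_n\to\theta_0$ and $\tilde\theta_n\to\tilde\theta_\infty$ with $d(\theta_0,\tilde\theta_\infty)=0$. By Theorem 4.2, the loadings of $\tilde\theta_\infty$ are, after relabelling, non-zero multiples of those of $\theta_0$. They do not vanish at $t_*$, so normalising there gives (6) for large $n$, a contradiction. This also proves the last assertion of the lemma.

*Step 3: linearisation.* Put $\delta=d(\theta,\tilde\theta)$. The moment bound provides $u_0\in(0,1]$ such that, uniformly over $\Theta_k$, the $\psi_j$ have two bounded derivatives on $|u|\le(L+1)u_0$, and $|\Psi_t(u)|\le1/4$ on $|u|\le u_0$. On the latter interval, $|\Psi_t^\theta-\Psi_t^{\tilde\theta}|\le2\delta$. Put $u_1=u_0(L+1)^{-k}$, and let $\mathbb B$ be the Banach space $C[-u_1,u_1]$ modulo polynomials of degree at most two.

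For points $t_0,\dots,t_k$, write $\mathbf a=(a_j(t_i))$ and $\mathbf b=(b_j(t_i))$. By Lemma 5.2, $\mathcal D(\mathbf b;\cdot)$ vanishes in $\mathbb B$ both at $(\Psi^{\tilde\theta}_{t_i})_i$ and at $(\sum_j\psi_j(b_j(t_i)\,\cdot))_i$. Together with (2), this gives

$$\Big\|\mathcal D\Big(\mathbf b;\Big(\sum_j\{\psi_j(b_j(t_i)\,\cdot)-\psi_j(a_j(t_i)\,\cdot)\}\Big)_i\Big)\Big\|_{\mathbb B}\le2(k+1)!\,\delta.\tag{7}$$

For $y\in\mathbb R^k$, put $F_t[y](u)=\sum_jy_ju\psi_j'(a_j(t)u)$. By Taylor's theorem, the function inside the norm in (7) differs from

$$\mathcal D\big(\mathbf a;(F_{t_i}[e(t_i)])_i\big)\tag{8}$$

by $O(\max_i|e(t_i)|^2)$, uniformly.

In (8), take $t_0=t$ and replace the vector $e(t_0)$ in row $0$ by a free vector $y$. Let $(t_1,\dots,t_k)$ be first $\tau'$ and then $\tau''$. The resulting pair defines a linear map

$$\Lambda_t^\theta:\mathbb R^k\times(\mathbb R^k)^{A_0}\to\mathbb B^2,\qquad(y,e)\mapsto\Lambda_t^\theta(y,e).$$

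It is continuous in $(\theta,t)$ in operator norm, because weak convergence with bounded second moments makes the $\psi_j'$ converge uniformly. Writing $|e|_A=\max_{t\in A}|e(t)|$, we have shown that

$$\|\Lambda_t^\theta(e(t),e)\|\le C_1\big(\delta+|e(t)|^2+|e|_{A_0}^2\big),\qquad t\in J.\tag{9}$$

*Step 4: the kernel at $\theta_0$.* In this step $e$ is a free variable and $\Lambda_t=\Lambda_t^{\theta_0}$. For $t\in\mathcal R$ we have $F_t[y]=\sum_j\{y_j/a_j(t)\}D_{a_j(t)}g_j$. Expanding the determinant along row $0$, the first component of $\Lambda_t(y,e)$ is represented by

$$\Delta'F_t[y]+\sum_jD_{a_j(t)}H_j'=\sum_jD_{a_j(t)}\Big(\frac{y_j}{a_j(t)}\Delta'g_j+H_j'\Big).\tag{10}$$

Here the cofactors $H_j'$ are germs that depend linearly on $e|_{A_0}$ and do not depend on $t$ or $y$. The second component has the same form with $\Delta''$ and $H_j''$. We record two consequences.

(α) If $t\in\mathcal R$, all $H_j'$ and $H_j''$ lie in $\mathscr L$, and $\Lambda_t(y,e)=0$, then $y=0$. Indeed, Lemma 3.2 gives $F_t[y]\equiv0$, and $t$ is regular.

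(β) Every *scaling*, meaning $e_j=c_ja_j$ with constants $c_j$, satisfies $\Lambda_t(e(t),e)=0$. This is Lemma 5.2 with $\chi_j=c_jg_j$.

For a finite set $A$ with $A_0\subset A\subset\mathcal R$, let

$$N(A)=\{e\in(\mathbb R^k)^A:\Lambda_t(e(t),e)=0\text{ for all }t\in A\}.$$

By (α), the restriction map $N(A\cup\{t\})\to N(A)$ is injective for every $t\in\mathcal R$. Fix $A$ so that $\dim N(A)$ is minimal. Then all these maps are bijective.

We claim that $N(A)$ contains only scalings. Any $e\in N(A)$ extends to $\mathcal R$ so that $\Lambda_t(e(t),e)=0$ for all $t\in\mathcal R$. The bracketed germs in (10) lie in a fixed finite-dimensional space. By Theorem 3.1 and (C2), for almost every $t$ and all $j$,

$$\frac{e_j(t)}{a_j(t)}\Delta'g_j+H_j'\equiv0,\qquad\frac{e_j(t)}{a_j(t)}\Delta''g_j+H_j''\equiv0.$$

Since $g_j\not\equiv0$, Lemma 3.2 shows that $\Delta'g_j$ and $\Delta''g_j$ are not both in $\mathscr L$. Hence $e_j/a_j$ is constant almost everywhere.

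By (β), we may subtract a scaling and assume that $e=0$ almost everywhere. Applying the last display to this new $e$ gives $H_j'\equiv H_j''\equiv0$. By (α), $e$ then vanishes at every point of $A$, which proves the claim.

*Step 5: conclusion.* By Step 4, the map $e\mapsto(\Lambda_t^{\theta_0}(e(t),e))_{t\in A}$ is injective on the finite-dimensional space $\{e\in(\mathbb R^k)^A:e(t_*)=0\}$. It is therefore bounded below there, and it remains so, uniformly, for $\theta$ near $\theta_0$. For $e=b-a$, (6) and (9) give $|e|_A\le C_2(\delta+\eta|e|_A)$. Taking $\eta$ small yields $|e|_A\le2C_2\delta$.

Let $J_0$ be the set of $t$ at which $y\mapsto\Lambda_t^{\theta_0}(y,0)$ is injective. It is open in $J$, and it contains $\mathcal R$ by (α). For compact $K\subset J_0$, the maps $y\mapsto\Lambda_t^\theta(y,0)$ are bounded below uniformly in $t\in K$ and in $\theta$ near $\theta_0$. Thus (9) gives

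$$|e(t)|\le C_3\big(\delta+|e|_A+\eta|e(t)|\big),\qquad t\in K.$$

For $\eta$ small enough, $\sup_K|e|\le C\delta$. □

**Proof of Theorem 5.1:** Take $J_0$ from Lemma 5.3.

(a) The characteristic functions of the sources have $m+1$ uniformly bounded derivatives. So the functions $t\mapsto\varphi_t^\theta(u)$, for $\theta\in\Theta_k$ and $|u|\le1$, lie in a fixed Hölder ball of order $s$. The bias of $\hat\varphi_t(u)$ is therefore $O(h^s)$, uniformly.

Also $\sum_iw_i(t)^2\le C/(nh)=C\varepsilon_n^2/\log n$. Apply Hoeffding's inequality to the real and imaginary parts at each of the $O(n^2)$ grid points. This gives a constant $C_4$ with

$$\inf_{\theta\in\Theta_k}P_\theta\{Q_n(\theta)\le C_4\varepsilon_n\}\to1.$$

For models of order at most $k$, $\varphi_t^\theta(u)$ is uniformly Lipschitz in $u$ and Hölder of order $\min(s,1)$ in $t$. Replacing the supremum in $d$ by the maximum over the grid thus costs $O(n^{-\min(s,1)})=o(\varepsilon_n)$. On the event above, every $\tilde\theta$ of order at most $k$ consequently satisfies

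$$d(\theta,\tilde\theta)\le Q_n(\tilde\theta)+C_5\varepsilon_n.\tag{11}$$

By Theorem 4.2 and compactness, $d(\theta_0,\cdot)$ is bounded away from zero on $\Theta_0\cup\dots\cup\Theta_{k-1}$. The same holds for $d(\theta,\cdot)$, uniformly for $\theta$ near $\theta_0$. For large $n$, (11) therefore excludes $\hat k<k$, while $Q_n(\theta)\le\varepsilon_n^{1/2}$ excludes $\hat k>k$. Then $Q_n(\hat\theta)\le Q_n(\theta)$, and (11) gives $d(\theta,\hat\theta)\le(C_4+C_5)\varepsilon_n$. Both assertions follow from Lemma 5.3.

(b) Choose $t^\circ\in K$ with $a_1(t^\circ)\ne0$, and a non-degenerate interval $K'\subset K$ not containing $t^\circ$. Let $\omega$ be smooth and supported in $[-1,1]$, with $\omega(0)=1$. Modify $\theta_0$ by replacing $a_1$ with

$$a_1^{(r)}(t)=a_1(t)+\gamma h^s\omega\{(t-x_r)/h\},\qquad r=1,\dots,R,$$

where the perturbations have disjoint supports in $K'$ and $R$ is of order $1/h$. For small $\gamma>0$ these parameters lie in $\Theta_k$, and for large $n$ they lie in $\mathcal N$.

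The law of the sources is unchanged, and given the sources the $Y_i$ are independent Gaussian variables. The joint law of sources and observations therefore has Kullback–Leibler divergence at most $C\gamma^2nh^{2s+1}=C\gamma^2\log n$ from its law under $\theta_0$. Since $\log R\sim(\log n)/(2s+1)$, Fano's inequality lets us fix $\gamma$ so that, for large $n$, no rule identifies $r$ with average probability above $1/(2k)$.

Suppose that two multiples $c_1b$ and $c_2b$ of one function are within $c\varepsilon_n$ on $K$ of $a_1^{(r)}$ and $a_1^{(r')}$, respectively. Evaluating at $t^\circ$ gives $c_1/c_2=1+O(c\varepsilon_n)$, and hence $\sup_K|a_1^{(r)}-a_1^{(r')}|=O(c\varepsilon_n)$. If $c$ is small relative to $\gamma$, this forces $r=r'$.

Each of the $k$ functions returned by an estimator thus points to at most one index. If $\rho_K(\tilde a,a)<c\varepsilon_n$, one of them points to the true index. Choosing among the $k$ functions at random shows that this event has average probability at most $k/(2k)=1/2$. □

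**Proof of Corollary 5.4:** The functions $EX(t)$ and $EX(t)^2$ are Hölder of order $s$, and $EY_i^4$ is bounded. Hence

$$\hat V(r_i)-\operatorname{var}X(r_i)=O_P\{h^s+(nh)^{-1/2}\}=O_P(\varepsilon_n).$$

The covariance estimator is unchanged by relabelling or rescaling the $\hat a_j$. By Theorem 5.1(a), we may therefore assume that $\sup_K|\hat a_j-a_j|=O_P(\varepsilon_n)$. The linear system is then an $O_P(\varepsilon_n)$ perturbation of an invertible system whose solution is $(\sigma^2,\operatorname{var}S_1,\dots,\operatorname{var}S_k)$. So $\hat v_j-\operatorname{var}S_j=O_P(\varepsilon_n)$, and the result follows. □
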